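# Batch Centering in Deep Random Leaky-ReLU Networks Refines the Partition at the Data and Freezes It Almost Everywhere Else

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) is believed to draw the linear regions of an untrained network toward the data. For BN's centering step we prove a two-sided form of this claim, at fixed width and unbounded depth. The network has Gaussian weights, leaky-ReLU activations, a scaling factor shared within each layer, and width at least a slope-dependent constant times the logarithm of the batch size. For every batch and every fixed input point, almost surely, the partition becomes infinitely fine at that point if it belongs to the batch. Otherwise the partition stops changing near it after finitely many layers. We quantify how the final resolution follows the distance to the batch, and show that the partitions of finitely many independent networks determine the batch exactly. For BN with stabilized per-neuron scaling we prove a weaker, exponential contrast. It holds for wide networks, batch sizes below an explicit threshold, and points outside the affine hull of the batch.

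**Keywords:** Batch normalization, unsupervised learning, spline partition, linear regions, zero–one law

## 1. Introduction

Batch normalization (BN) (Ioffe and Szegedy, 2015) is usually explained through its effect on optimization (Santurkar et al., 2018). A second explanation is geometric. A network with piecewise linear activations cuts its input space into linear regions, and BN appears to move these regions toward the data before any label is seen (Balestriero and Baraniuk, 2022). Riedi et al. (n.d.) accordingly call BN an unsupervised learning rule. They prove separation bounds for one centered neuron, analyze the folds of a second layer, and illustrate the deep case numerically. Qi et al. (2026) describe BN's hyperplanes conditionally on the batch and study local region counts, while Hanin and Rolnick (2019) bound the density of regions for random offsets. The growth of gradients with depth under BN (Yang et al., 2019; Labatie, 2019; Luther and Seung, 2019) also suggests that the partition keeps getting finer.

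To our knowledge, these works leave open *where* an ever deeper network spends its resolution. A rule that refined the partition everywhere would have learned nothing about the data. In this paper we answer the question for the centering step.

Let $\mathcal B\subset\mathbb R^D$ be a batch of $n\ge2$ distinct points, possibly the whole training set. Let $a(s)=\max(s,\eta s)$ with $0<\eta<1$. Each layer has $N$ neurons with i.i.d. centered Gaussian weights. Starting from $z_0(x)=x$, the network computes

$$
g_\ell=\operatorname{mean}_{y\in\mathcal B}z_\ell(y),\qquad u_\ell=z_\ell-g_\ell,\qquad z_{\ell+1}(x)[k]=a\!\left(\frac{w_{\ell+1,k}^\top u_\ell(x)}{b_{\ell+1,k}}\right).\tag{1}
$$

The query point $x$ does not enter the statistics. The *boundary* of a layer is the set of inputs at which one of its pre-activations vanishes. A *region of depth $L$* is a non-empty set obtained by prescribing a strict sign for every pre-activation of the first $L$ layers.

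Like Riedi et al., we study centering and scaling separately. Our main result allows any positive factors $b_{\ell,k}$ that do not depend on $k$. This includes mean-only BN (Salimans and Kingma, 2016) and division by the standard deviation pooled over a layer.

Let $\mathcal J$ be the closed set of *points of infinite resolution*. A point belongs to $\mathcal J$ if, for each of its neighborhoods, the number of regions of depth $L$ meeting that neighborhood tends to infinity with $L$.

**Main result: A zero–one law for the partition.** Assume shared scaling factors and $N\ge C_\eta\log n$, where $C_\eta$ depends only on $\eta$. For every batch and every $x\in\mathbb R^D$,

$$
P[x\in\mathcal J]=\begin{cases}1,&x\in\mathcal B,\\[2pt]0,&x\notin\mathcal B.\end{cases}
$$

Both halves are quantitative. Scale the batch to diameter one, let $x$ lie at distance $0<d\le\frac12$ from it, and put $\varepsilon=2^{-N/8}$. With any prescribed probability below one, $O(\log(1/d))$ layers separate $x$ from every batch point (Theorem 3). After that many layers, no boundary ever again enters a ball around $x$ of radius proportional to $d^{1+\varepsilon}$. This ball meets only $O(d^{-\varepsilon})$ regions, however deep the network is (Theorem 7). The constants do not depend on the positions of the data. As a consequence, the sets $\mathcal J$ of finitely many independent networks intersect exactly in $\mathcal B$ (Corollary 8).

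**Bonus result: Per-neuron scaling.** Appendix A treats standard BN with a small stabilizing constant, at large width. Suppose that $n<1+2\pi(1+\eta^2)/(1-\eta)^2$, for example $n\le32$ when $\eta=\frac12$. Then the boundaries approach each batch point exponentially faster than they approach any fixed point outside the affine hull of the batch. We do not prove the zero–one law for this scaling.

The mechanism behind the main result is as follows. A random layer shortens a chord that crosses its hyperplanes, compared with an infinitesimal vector. Centering exposes the longest chord of the batch to such crossings in every layer. The batch therefore contracts exponentially and takes the centers of all later hyperplanes with it. Any other fixed point is eventually left behind. From there the network looks uncentered, and an uncentered network aligns neighboring points so quickly that it stops separating them.

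## 2. Background: Slopes, Chords and Drift

Until the appendix, the scaling factors are shared and $N\ge5+24\eta^{-4}$. Constants $C_\eta$ depend only on $\eta$. Positive constants $C,c,\theta$ may also depend on $n,N,D$, but never on the positions of $\mathcal B$ or $x$. Their values may change from line to line. We write $s^\pm=\max(\pm s,0)$ and

$$
a(s)=\alpha s+\beta|s|,\qquad \alpha=\tfrac{1+\eta}2,\qquad\beta=\tfrac{1-\eta}2 .
$$

Since $a$ is positively homogeneous, shared factors do not affect the partition, and we choose convenient ones. Let $G\in\mathbb R^N$ be standard Gaussian. Let $S$ be an independent diagonal matrix with i.i.d. entries uniform on $\{\eta,1\}$. Define $b$ and $\zeta$ by

$$
\log b=E\log\|SG\|,\qquad \zeta=\|SG\|/b,\qquad\text{so that}\quad E\log\zeta=0 .
$$

From now on $z_{\ell+1}=a(W_{\ell+1}u_\ell)$, where the entries of $W_\ell$ have variance $b^{-2}$. Let $W$ denote one such matrix.

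**Some facts.**

(A) For $u\ne0$, call $T=\operatorname{diag}(a'(Wu))W$ the *slope matrix at $u$*. Then $T^\top T$ has the law of $W^\top S^2W$, with $S$ independent of $W$. In particular, $\|Tv\|/\|v\|$ has the law of $\zeta$ for every $v\neq0$.

(B) For $u\ne v$, the variable $\xi=\log\big(\|a(Wu)-a(Wv)\|/\|u-v\|\big)$ satisfies $Ee^{|\xi|}\le C_\eta$. So do $\log\zeta$ and $\log\|We\|$ for a unit vector $e$.

(C) If $Ee^{\theta_1|\xi|}\le K$, then $Ee^{\theta\xi}\le\exp(\theta E\xi+K'\theta^2)$ for $0\le\theta\le\theta_1/2$, where $K'$ depends only on $K$ and $\theta_1$.

(D) Consider a condition that is jointly open in a parameter and finitely many weight matrices. Its probability is lower semicontinuous in the parameter, and is positive whenever some choice of weights satisfies the condition.

(E) Almost surely, two given distinct points keep distinct images, and the boundary of each layer is nowhere dense. Given the first $\ell$ layers, the remaining ones form a network of the same kind with batch $z_\ell(\mathcal B)$.

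**Arguments for the facts.** For (A), write $W=\mathcal EW'$ with a diagonal matrix $\mathcal E$ of independent random signs. The slopes $a'(\mathcal EW'u)$ are i.i.d. uniform and independent of $W'$, and $\mathcal E$ cancels in $T^\top T$. This symmetrization is standard (Hanin and Nica, 2020).

The ratio in (B) lies between $\eta\|G\|/b$ and $\|G\|/b$ for a standard Gaussian $G$. Jensen's inequality gives $\eta\sqrt{N-2}\le b\le\sqrt N$, and (B) follows. Fact (C) follows from $e^s\le1+s+s^2e^{|s|}$. Fact (D) follows from Fatou's lemma and the full support of the Gaussian law.

In (E), distinctness follows from (B). By induction, $u_\ell$ is affine and non-constant on each region of depth $\ell$, so each new pre-activation is almost surely non-constant there. The last statement is immediate from (1).

**Consequences for products.** Suppose that $T_j$ is the slope matrix of $W_j$ at a vector determined by the earlier layers. If that vector vanishes, we use a fixed non-zero vector instead. By (A), $\log(\|T_\ell\cdots T_1v\|/\|v\|)$ is a sum of $\ell$ independent copies of $\log\zeta$. Thus, for a unit vector $v$ and $0\le\theta\le\frac12$,

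$$
E\big|\log\|T_\ell\cdots T_1v\|\big|\le C_\eta\sqrt\ell,\qquad E\|T_\ell\cdots T_1v\|^{-\theta}\le e^{C_\eta\theta^2\ell}.\tag{2}
$$

## 3. At the Data: Contraction and Separation

Let $R_\ell$ be the diameter of $z_\ell(\mathcal B)$, and put

$$
\gamma=\frac{\beta^2}{18n^4}.
$$

By (2), infinitesimal vectors neither grow nor shrink exponentially. We show that the batch does shrink. This is a fixed-width counterpart, valid for every batch, of the decay of sample variance described by Luther and Seung (2019).

**Shortening one chord.**

**Lemma 1** *The variable $\xi$ of (B) satisfies $E\xi\le0$. If $u,v$ are two points of a centered batch that realize its diameter, then $E\xi\le-\gamma n^2$.*

**Proof** Scale so that $\|u-v\|=1$. Work in a plane through the origin containing $u$ and $v$, adding an unused input coordinate if necessary. The projection of $bw_k$ onto this plane is $s_k\rho_k(\cos\varphi_k,\sin\varphi_k)$. Here $s_k$ is a random sign, $\rho_k^2\sim\chi_2^2$, and $\varphi_k$ is uniform on $(-\pi/2,\pi/2)$, all independent.

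Let $p_k,q_k$ be the inner products of $u,v$ with $(\cos\varphi_k,\sin\varphi_k)$. Put $c_k=p_k-q_k$ and $\tau_k=(|p_k|-|q_k|)/c_k$. Both lie in $[-1,1]$, and

$$
b^2e^{2\xi}=\sum_{k=1}^N\rho_k^2c_k^2\,(\alpha+\beta s_k\tau_k)^2 .
$$

If every $\tau_k$ is replaced by $1$, the sum has the law of $b^2\zeta^2$. We make these replacements one at a time.

Fix $k$, drop its index, and let $\Sigma$ be the current sum of the other terms. It is independent of neuron $k$ and lies between $\eta^2$ times and one times a $\chi^2_{N-1}$ variable. Conditionally on $\varphi$, put $\psi(t)=E\log(\Sigma+\rho^2c^2t^2)$. We have $(1-y)/(1+y)^2\ge1-3y$ for $y\ge0$, as well as $E\rho^2=2$ and $E\rho^4=8$. Hence, for $\eta\le t\le1$,

$$
\psi''(t)\ge4c^2\big(E\Sigma^{-1}-12E\Sigma^{-2}\big)\ge\frac{4c^2}{N-3}\left(1-\frac{12\eta^{-4}}{N-5}\right)\ge\frac{2c^2}N .
$$

After averaging over the sign $s$, replacing $\tau$ by $1$ therefore raises the expected logarithm by at least $\beta^2c^2(1-\tau^2)/N$. Since $c^2(1-\tau^2)=4(pq)^-$, summing over the neurons gives

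$$
E\xi\le-2\beta^2E(pq)^-\le0 .
$$

Now let $u,v$ realize the diameter. Choose coordinates with $u=(\lambda,h)$ and $v=(\lambda-1,h)$, where $|h|\le1$. The first coordinates of all batch points lie in $[\lambda-1,\lambda]$ and average to zero. Hence $1/n\le\lambda\le1-1/n$.

With probability at least $1/(4n)$ we have $|\tan\varphi|\le1/(2n)$. In that case $p\ge\frac\lambda2\cos\varphi$ and $q\le-\frac{1-\lambda}2\cos\varphi$, so $(pq)^-\ge1/(9n)$. This gives $E\xi\le-\beta^2/(18n^2)$. ■

**Contracting the whole batch.** Different pairs take turns realizing the diameter, but some pair must do so often.

**Lemma 2** *For all $L$ and all sufficiently small $\theta>0$,*

$$
E(R_L/R_0)^\theta\le Ce^{-\theta\gamma L},\qquad E\log(R_L/R_0)\le-\gamma L+C_\eta n^5 .\tag{3}
$$

**Proof** At each layer select one pair that realizes the diameter. For a pair $\pi$, let $d_\pi(j)$ be its distance at layer $j$, and let $H_\pi(j)$ be the number of layers $i<j$ at which it was selected. By Lemma 1, (B) and (C), for $\theta\le\frac12$ the process

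$$
d_\pi(j)^\theta\exp\big(\theta\gamma n^2H_\pi(j)-C_\eta\theta^2j\big)
$$

is a supermartingale. In particular, the conditional mean of $R_L^\theta$ given $j$ layers is at most $n^2R_j^\theta e^{C_\eta\theta^2(L-j)}$.

Some pair is selected at least $2L/n^2$ times among the layers $0,\dots,L$. Hence, for some $\pi$ and some $j\le L$, we have $R_j=d_\pi(j)$ and $H_\pi(j)\ge2L/n^2-1$. For fixed $\pi$ and $j$, this event depends only on the first $j$ layers. Summing over $\pi$ and $j$ gives

$$
E(R_L/R_0)^\theta\le n^4(L+1)\exp\big(1-2\theta\gamma L+C_\eta\theta^2L\big).
$$

At $\theta_0=\gamma/(2C_\eta)$ this is at most $C'_\eta n^{12}e^{-\theta_0\gamma L}$. Jensen's inequality yields both claims. ■

Combining (2) and (3) by Cauchy–Schwarz, we obtain, for small $\theta$,

$$
E\left(\frac{R_\ell}{\|T_\ell\cdots T_1v\|}\right)^\theta\le C\left(\frac{R_0}{\|v\|}\right)^\theta e^{-c\ell}.\tag{4}
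$$

**Separating a batch point from its neighbors.** A neuron *separates* two inputs if its pre-activations there have strictly opposite signs. Write $x\not\parallel_L y$ if no neuron of the first $L$ layers separates $x$ and $y$.

**Theorem 3 [Separation at the data]** *Assume shared scaling factors and $N\ge5+24\eta^{-4}$. For every $y\in\mathcal B$ and every $x\ne y$,*

$$
P[x\not\parallel_L y]\le C\max\left(1,\frac{R_0}{\|x-y\|}\right)^{\theta}e^{-cL}.
$$

Thus $L$ layers resolve distances from the data that are exponentially small in $L$. The assumption $\eta>0$ is needed. A ReLU layer sends two nearby points to zero with positive probability, after which they can never be separated.

**Proof** Let $\Delta_\ell=z_\ell(x)-z_\ell(y)$, and let $T_j$ be the slope matrix at $u_{j-1}(x)+u_{j-1}(y)$. As long as the points are not separated, $\Delta_\ell=T_\ell\cdots T_1\Delta_0$. By (4),

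$$
P\big[x\not\parallel_\ell y,\ \|\Delta_\ell\|<R_\ell\big]\le C(R_0/\|\Delta_0\|)^\theta e^{-c\ell}.\tag{5}
$$

We claim that whenever $\ell\ge1$ and $\|\Delta_\ell\|\ge R_\ell$, the next two layers separate the points with conditional probability at least some $p_0>0$.

Put $\tilde x=u_\ell(x)/\|\Delta_\ell\|$, $\tilde{\mathcal B}=u_\ell(\mathcal B)/R_\ell$ and $\lambda=R_\ell/\|\Delta_\ell\|$, and let $\tilde y\in\tilde{\mathcal B}$ correspond to $y$. Then $\|\tilde x-\lambda\tilde y\|=1$. If we allow $\lambda=0$ and repeated batch points, these parameters range over a compact set. Up to positive factors, the next centered features of the two points are

$$
a(W\tilde x)-\lambda\tilde g\quad\text{and}\quad a(W\tilde y)-\tilde g,\qquad\text{where }\tilde g=\operatorname{mean}a(W\tilde{\mathcal B}).
$$

By (D), it suffices to exhibit separating weights for each parameter.

Choose $w$ such that $p=w^\top\tilde x$ and $q=w^\top\tilde y$ satisfy $p\ne\lambda q$, and such that $\mu=\beta\operatorname{mean}|w^\top\tilde{\mathcal B}|>0$. If $pq<0$, we are done. Otherwise we may assume $p,q\ge0$. The rows $w$ and $-w$ then produce the features

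$$
p\,(1,-\eta)-\lambda\mu\,(1,1)\qquad\text{and}\qquad q\,(1,-\eta)-\mu\,(1,1).
$$

They are linearly independent, so some neuron of the second layer separates them. This proves the claim.

Finally, sum (5) over $\ell\ge L/2$ and apply the claim to consecutive pairs of layers between $L/2$ and $L$. We obtain

$$
P[x\not\parallel_Ly]\le C(R_0/\|\Delta_0\|)^\theta e^{-cL/2}+(1-p_0)^{L/4-2}.\qquad■
$$

## 4. Away from the Data: Escape and Freezing

Fix $x\notin\mathcal B$, and put

$$
\delta_\ell=\operatorname{dist}\big(z_\ell(x),z_\ell(\mathcal B)\big),\qquad Y_\ell=\log(\delta_\ell/R_\ell).
$$

The three lemmas below will be applied after the first layer, using (E). We therefore state them for $D=N$. All balls are open.

**Freezing around a distant point.** The first lemma rests on the alignment of directions in products of random matrices (Furstenberg, 1963). As in Newman (1986), rotation invariance makes this alignment explicit.

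**Lemma 4** *Let $s\le\frac12$ and $R_0\le s\delta_0$. With probability at least $1-Cs^\theta$, the ball of radius $s\delta_0$ around $x$ meets no boundary of any layer.*

**Proof** Put $v_0=u_0(x)$, so that $\|v_0\|\ge\delta_0/2$. Propagate it without centering: $v_\ell=a(W_\ell v_{\ell-1})=T_\ell v_{\ell-1}$, where $T_\ell$ is the slope matrix at $v_{\ell-1}$. Write $T_{\ell:j}=T_\ell\cdots T_{j+1}$, with $T_{j:j}=I$, and define

$$
K_j=\sup_{\ell\ge j}\ \max_k\ \frac{\|v_j\|\,\|T_{\ell:j}^\top w_{\ell+1,k}\|}{|w_{\ell+1,k}^\top v_\ell|}.
$$

We first show that $K_j^\theta$ has conditional mean at most $C$ given $j$ layers. It suffices to take $j=0$ and $\|v_0\|=1$.

For a coordinate vector $e$, write $T_{\ell:0}e=\lambda_\ell v_\ell+f_\ell$ with $f_\ell\perp v_\ell$, and put $q_\ell=\|f_\ell\|/\|v_\ell\|$. By (A), each layer multiplies $q_\ell$ by an independent copy of

$$
Q=\frac{\|Tv'\|}{\|Tv\|}\,\sin\angle(Tv,Tv'),\qquad v,v'\text{ orthonormal}.
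$$

Here $E\log Q=E\log\sin\angle(Tv,Tv')<0$ and $EQ^{1/2}<\infty$. Hence $Eq_\ell^\theta\le e^{-c\ell}$ for small $\theta$. Moreover,

$$
|\lambda_{\ell+1}-\lambda_\ell|\le\frac{\|T_{\ell+1}f_\ell\|}{\|T_{\ell+1}v_\ell\|},\qquad
\frac{|w^\top T_{\ell:0}e|}{|w^\top v_\ell|}\le|\lambda_\ell|+\frac{|w^\top f_\ell|}{|w^\top v_\ell|}
$$

for each row $w$ of $W_{\ell+1}$. Both fractions involving $f_\ell$ have conditional $\theta$-th moment at most $Cq_\ell^\theta$. For the first this follows from (A) and (B). The second is $q_\ell$ times the modulus of a Cauchy variable. Summing $\theta$-th powers over $\ell$, $w$ and $e$ proves $EK_0^\theta\le C$.

Now put

$$
Z=2sK_0+\sum_{j\ge1}K_j\frac{\|g_j\|}{\|v_j\|}.
$$

Since $\|g_j\|\le\|W_j\|R_{j-1}$, estimate (4) and fact (B) give $E(\|g_j\|/\|v_j\|)^\theta\le Cs^\theta e^{-cj}$. Therefore $P[Z\ge1]\le EZ^\theta\le Cs^\theta$.

Assume $Z<1$, and let $x'$ lie in the ball. Suppose that the pre-activations at $x'$ have the signs of $W_jv_{j-1}$ for all $j\le\ell$. Then

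$$
u_\ell(x')=v_\ell+T_{\ell:0}(x'-x)-\sum_{j=1}^{\ell}T_{\ell:j}\,g_j .
$$

Each row $w$ of $W_{\ell+1}$ thus satisfies $|w^\top u_\ell(x')-w^\top v_\ell|\le Z|w^\top v_\ell|$. The signs agree in layer $\ell+1$ as well. By induction, no pre-activation vanishes on the ball. ■

**Repulsion from the batch.** We now group the layers into blocks. Put

$$
m=\lceil2^{N/2}\rceil,\qquad\varepsilon=2^{-N/8}.
$$

Let $U$ be the ball of radius $\delta_0$ around $x$. The *cost* of the first block records how much it can distort and subdivide this ball:

$$
\Gamma=\log^+\operatorname{Lip}(z_m|_U)+\log^+(\delta_0/\delta_m)+N\cdot\#\{\ell\le m:\text{ the boundary of layer }\ell\text{ meets }U\}.
$$

The Lipschitz constant is at most $\prod_{\ell\le m}\|W_\ell\|$. Applying (B) to each pair of points in $\mathcal B\cup\{x\}$, we find

$$
E\exp\big(\theta(\Gamma+|Y_m-Y_0|)\big)\le C.\tag{6}
$$

**Lemma 5** *If $N\ge C_\eta\log n$, there is $M=M(\eta,n,N)$ such that*

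$$
E[Y_m-Y_0]\ge1\qquad\text{whenever }|Y_0|\ge M,\tag{7}
$$

$$
E\big[\Gamma+\varepsilon(Y_m^--Y_0^-)\big]\le-1\qquad\text{whenever }Y_0\le-M.\tag{8}
$$

**Proof** *Distant points.* Let $Y_0\ge M$, scale so that $\delta_0=1$, and take $v_\ell$ as in Lemma 4. Induction gives $\|u_\ell(x)-v_\ell\|\le\ell R_0\prod_{j\le\ell}\|W_j\|$. Hence

$$
\big|\delta_m-\|v_m\|\big|\le(m+1)e^{-M}\prod_{j\le m}\|W_j\| .
$$

As $M\to\infty$, the difference $\log\delta_m-\log(\|v_m\|/\|v_0\|)$ tends to zero in probability, uniformly in the configuration. It is uniformly integrable by (B), and its second term has mean zero. So $E\log(\delta_m/\delta_0)\ge-1$ for large $M$, and (3) gives

$$
E[Y_m-Y_0]\ge\gamma m-C_\eta n^5-1.\tag{9}
$$

*Small balls around the data are rarely cut.* Scale so that $R_0=1$, and fix $y\in\mathcal B$. Let $A_y$ be the event that the boundaries of layers $2,\dots,m$ miss the ball of radius $\varrho$ around $y$. We claim that some $\varrho=\varrho(\eta,n,N)>0$ satisfies

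$$
P[A_y^c]\le m2^{-N}\le4/m.\tag{10}
$$

For $\ell\ge1$, the coordinate of $u_\ell(y)$ that belongs to a row $w$ of $W_\ell$ equals

$$
a\big(w^\top u_{\ell-1}(y)\big)-\beta\operatorname{mean}_{y'\in\mathcal B}|w^\top u_{\ell-1}(y')|.
$$

Except with probability $2^{-N}$, the first term is non-positive for some row. For that row, $\|u_\ell(y)\|\ge(\beta/n)|w^\top\Delta|$, where $\Delta$ is a longest chord of $z_{\ell-1}(\mathcal B)$.

As $s\to0$, the following hold for all $1\le\ell<m$ with probability tending to one, uniformly in the batch:

- $R_{\ell-1}\ge s$, and $|w^\top\Delta|\ge sR_{\ell-1}$ for every row of $W_\ell$;
- $|w^\top u_\ell(y)|\ge s\|u_\ell(y)\|$ for every row of $W_{\ell+1}$;
- $\prod_{j\le\ell+1}\|W_j\|\le1/s$.

On these events, the pre-activations of layers $2,\dots,m$ have modulus at least $\beta s^3/n$ at $y$ and are $1/s$-Lipschitz. Taking $s$ small and $\varrho=\beta s^4/n$ proves (10).

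*Nearby points.* Let $Y_0\le-M$ with $2e^{-M}<\varrho$. On $A_y$, any two points of the ball around $y$ satisfy

$$
z_m(x')-z_m(x'')=T\big(z_1(x')-z_1(x'')\big),
$$

where $T$ is the product of the slope matrices at $u_1(y),\dots,u_{m-1}(y)$. Since $\|T\|\le\sum_k\|Te_k\|$, estimate (2) gives $E\log^+\|T\|\le C_\eta N\sqrt m$.

Consider $\log^+$ of the Lipschitz constant of $z_m$ on this ball. If $\|x-y\|<\varrho$, consider also $\log^+\big(\|x-y\|/\|z_m(x)-z_m(y)\|\big)$. By (2) and (B), the event $A_y$ contributes at most $C_\eta N\sqrt m$ to the mean of either variable. Both have $L^2$ norm at most $C_\eta Nm$ by (B). By (10) and Cauchy–Schwarz, $A_y^c$ also contributes at most $C_\eta N\sqrt m$.

If instead $\|x-y\|\ge\varrho$, then $E\log^+\big(\delta_0/\|z_m(x)-z_m(y)\|\big)\to0$ uniformly as $M\to\infty$, because $\delta_0\le e^{-M}$.

The ball $U$ lies inside the $\varrho$-ball of the nearest batch point. By (10), the last term of $\Gamma$ thus has mean at most $5N$. Summing over $y$ for the middle term, we obtain

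$$
E\Gamma\le C_\eta nN\sqrt m,\qquad E[Y_m-Y_0]\ge\gamma m-C_\eta n^5-E\Gamma.\tag{11}
$$

Finally, $Y_m^--Y_0^-=-(Y_m-Y_0)+Y_m^+$, and $EY_m^+\le1$ for large $M$ by (6). Thus (9) and (11) imply both claims once $\varepsilon\gamma m\ge C_\eta n^5N\sqrt m$. This follows from $2^{N/8}\ge C_\eta n^9N$, which holds under our assumption on $N$. ■

**Leaving the data cloud.** At distances comparable to the diameter of the batch we have no drift estimate. Instead we show that some choice of weights expels the point, even from inside the convex hull. The tool is repeated centering and rectification, whose tendency to isolate extreme points was studied by Nachum et al. (2024). The probabilistic part is a drift argument in the manner of Hajek (1982).

**Lemma 6** *In the setting of Lemma 5, if $Y_0>-M$, then $P[Y_{jm}\le cj]\le Ce^{-cj}$ for all $j$.*

**Proof** *Expelling weights.* Take a batch of positive diameter, with repetitions allowed, and a point $x$ outside it. Call a function *available* if, up to an additive constant, it is a linear combination of the current layer's outputs. Let $f$ be available and $h=f-\operatorname{mean}_{\mathcal B}f$. Two neurons with pre-activations $\pm h$ make $h$, $|h|$ and $h^+$ available in the next layer. We use at most four neurons per layer and set the other rows to zero.

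Iterating $f\mapsto(f-\operatorname{mean}f)^+$ produces the functions $(f-t_i)^+$, where

$$
t_1=\operatorname{mean}f,\qquad t_{i+1}=t_i+\operatorname{mean}(f-t_i)^+ .
$$

The gap $\max_{\mathcal B}f-t_i$ is non-negative and shrinks by at least the factor $1-1/n$ per step. It stays positive if $f$ is non-constant on $\mathcal B$.

Choose a linear $f$ that is non-constant on $\mathcal B$, with $f(x)\notin f(\mathcal B)$ and $f(x)<\max_{\mathcal B}f$. Run the iteration, carrying $f$ along, until $t_i\ge f(x)$. Then $e=(f-t_i)^+$ vanishes at $x$ and has positive mean. Choose $\lambda$ with $\operatorname{mean}(f+\lambda e)=f(x)$. One more layer makes

$$
F=-|f+\lambda e-f(x)|-e
$$

available. It vanishes at $x$ and is strictly negative on $\mathcal B$.

Now run the iteration on $F$. The spread of $(F-t_i)^+$ over the batch tends to zero. Its value at $x$ exceeds all its batch values by at least $-\max_{\mathcal B}F>0$. For these weights, $R_\ell\to0$ while $\delta_\ell$ stays bounded away from zero.

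The centered configurations with $R_0=1$ and $|Y_0|\le M$ form a compact set. For any $M'$, the condition $\delta_{im}>e^{M'}R_{im}$ is open. By (D) and a finite subcover, there are $k_0$ and $p_0>0$ such that

$$
P\Big[\max_{i\le k_0}Y_{im}>M'\Big]\ge p_0\qquad\text{whenever }|Y_0|\le M.\tag{12}
$$

*Escape.* Call $i$ a *visit* if $|Y_{im}|<M$, and let $H_j$ count the visits $i<j$. By (6), (7) and (C), there are $\theta,c_1,C_1>0$ such that

$$
\exp\big(-\theta Y_{jm}+c_1j-C_1H_j\big)\tag{13}
$$

is a supermartingale. Started above $M'$, the sequence $Y_{jm}$ therefore ever falls below $M$ with probability at most $e^{-\theta(M'-M)}$. Choose $M'$ so that this is at most $\frac12$.

By (12), each visit is followed by at most $k_0$ further visits with conditional probability at least $p_0/2$. Hence the total number of visits has an exponential tail. For small $c$, Markov's inequality applied to (13) shows that $P[Y_{jm}\le cj,\ H_j\le cj]$ is exponentially small in $j$. So is $P[H_j>cj]$. ■

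**The resolution at a given distance from the data.** We can now combine the three lemmas, in any input dimension $D$.

**Theorem 7 [Freezing away from the data]** *Assume shared scaling factors and $N\ge C_\eta\log n$, and put $\varepsilon=2^{-N/8}$. There are $C$ and $\theta\in(0,1)$, depending only on $\eta,n,N,D$, with the following property. Let $\mathcal B$ have diameter one, let $d=\operatorname{dist}(x,\mathcal B)>0$ and $\hat d=\min(d,1)$, and let $0<t<1$. With probability at least $1-Ct^\theta$, the ball of radius $t\,d\,\hat d^{\,\varepsilon}$ around $x$*

*(i) meets no boundary of any layer $\ell>C\log\big(1/(t\hat d)\big)$, and*

*(ii) meets at most $t^{-1}\hat d^{-\varepsilon}$ regions of depth $L$, for every $L$.*

The normalization of the diameter is harmless, since the partition moves with the batch under translations and dilations. As $d\to0$, the order of the radius is optimal up to the factor $d^{\varepsilon}$. Indeed, a ball of radius larger than $d$ contains a batch point, and so meets unboundedly many regions by Corollary 8.

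**Proof** We may assume that $t$ is small. Let block $0$ be the first layer, and let blocks $1,2,\dots$ be the subsequent groups of $m$ layers. Let $\Gamma_j$ be the cost of block $j$, computed from the configuration that enters it. Let $\bar Y_j$ be the value of $Y$ at its end. Estimate (6) also holds for block $0$, with a constant depending on $D$. Note that $Y_0^-=\log(1/\hat d)$.

Let $\tau$ be the first $j\ge0$ with $\bar Y_j>-M$. By (6), (8) and (C), the process

$$
\exp\big(\theta(\Gamma_0+\dots+\Gamma_j+\varepsilon\bar Y_j^-)+cj\big),
$$

stopped at $\tau$, is a supermartingale. Its initial mean is at most $C\hat d^{-\theta\varepsilon}$. Hence $\tau$ is finite and, except with probability $Ct^{\theta/4}$,

$$
\Gamma_0+\dots+\Gamma_\tau+c\tau/\theta\le\varepsilon\log(1/\hat d)+\tfrac14\log(1/t).\tag{14}
$$

Run $k=\lfloor c'\log(1/t)\rfloor$ further blocks. If $c'$ is small, (6) shows that their total cost exceeds $\frac14\log(1/t)$ with probability at most $C^kt^{\theta/4}\le t^{\theta/8}$. By Lemma 6, $\bar Y_{\tau+k}>ck$ except with probability $Ce^{-ck}$. Assume that none of these exceptions occurs. The total cost is then at most $\varepsilon\log(1/\hat d)+\frac12\log(1/t)$.

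Consider the radius of the image of our ball around $z_\ell(x)$, divided by $\delta_\ell$. This ratio starts at $t\hat d^{\,\varepsilon}$. While it is at most one, the image lies in the ball $U$ of the next block. Block $j$ then multiplies the ratio by at most $e^{\Gamma_j}$. By induction, the ratio is at most $t^{1/2}$ at the end of each of the blocks $0,\dots,\tau+k$.

A layer whose boundary misses our ball has constant signs on it, and any other layer multiplies the number of regions meeting it by at most $2^N$. So far, the ball therefore meets at most $\exp(\sum_j\Gamma_j)\le t^{-1/2}\hat d^{-\varepsilon}$ regions.

Apply Lemma 4 to the remaining layers with $s=\max(2t^{1/2},e^{-ck})$. Except with probability $Cs^\theta$, none of their boundaries meets the ball. By (14), the number of layers used before that is $1+m(\tau+k)\le C\log(1/(t\hat d))$. Every exceptional probability is at most a constant times a positive power of $t$. ■

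**Recovering the batch.**

**Corollary 8 [Zero–one law and exact recovery]** *Assume shared scaling factors and $N\ge C_\eta\log n$, and let $\theta$ be as in Theorem 7. For every batch:*

*(i) Almost surely $\mathcal B\subset\mathcal J$. Each fixed $x\notin\mathcal B$ almost surely has a neighborhood that meets the boundaries of only finitely many layers, and so lies outside $\mathcal J$.*

*(ii) Almost surely $\mathcal J$ has Hausdorff dimension at most $D-\theta$. In particular, its complement is open and has full Lebesgue measure.*

*(iii) For $k>D/\theta$ independent networks with the same batch, almost surely $\mathcal J_1\cap\dots\cap\mathcal J_k=\mathcal B$.*

**Proof** (i) Let $y\in\mathcal B$, and fix a sequence of other points converging to $y$. By Theorem 3, almost surely each of them is separated from $y$ by some neuron. That neuron has constant sign near $y$. Along a subsequence, the points are therefore pairwise separated. Since boundaries are nowhere dense, every neighborhood of $y$ meets unboundedly many regions. The second claim follows by letting $t\to0$ in Theorem 7.

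(ii) and (iii) Cover a compact set $K\subset\mathbb R^D\setminus\mathcal B$ by $O(r^{-D})$ balls of small radius $r$ with centers in $K$. By Theorem 7, each ball meets $\mathcal J$ with probability $O(r^\theta)$. The expected number of balls meeting $\mathcal J$ is thus $O(r^{\theta-D})$. By Fatou's lemma, $\mathcal J\cap K$ has zero Hausdorff measure in each dimension above $D-\theta$. The probability that some ball meets all $k$ independent sets is $O(r^{k\theta-D})$, which tends to zero. Countably many sets $K$ exhaust $\mathbb R^D\setminus\mathcal B$. ■

## 5. Conclusions

For Gaussian leaky-ReLU networks with shared scaling and width $N\ge C_\eta\log n$, centering learns the batch in a precise sense.

**Refinement at the data.** Depth resolves exponentially small distances from each batch point. **Freezing elsewhere.** Near any other fixed point, the partition almost surely stops changing, at a resolution governed by the distance to the data. **Exact recovery.** The limiting partitions of finitely many untrained networks determine the batch, with no labels and no gradients.

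The constants in Theorems 3 and 7 come from compactness and may be very poor, so we make no claim about the depth at which the effect becomes visible in practice. We also do not claim that $\mathcal J=\mathcal B$ for a single network. Whether the zero–one law survives per-neuron scaling remains open.

## References

R. Balestriero and R. G. Baraniuk. Batch normalization explained. arXiv:2209.14778, 2022.

H. Furstenberg. Noncommuting random products. *Transactions of the American Mathematical Society*, 108:377–428, 1963.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376:287–322, 2020.

B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. In *Advances in Neural Information Processing Systems*, 2019.

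S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. arXiv:1502.03167, 2015.

A. Labatie. Characterizing well-behaved vs. pathological deep neural networks. In *International Conference on Machine Learning*, 2019.

K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

I. Nachum, M. Bondaschi, M. Gastpar, and A. Khina. Batch normalization decomposed. arXiv:2412.02843, 2024.

C. M. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. *Communications in Mathematical Physics*, 103:121–126, 1986.

X. Qi, Y. Wei, F. Yu, F. Shen, V. Murino, and C. Beyan. Training-time batch normalization reshapes local partition geometry in piecewise-affine networks. arXiv:2605.04946, 2026.

R. Riedi, R. Balestriero, and R. Baraniuk. The provable unsupervised learning rule known as batch normalization. Manuscript, n.d.

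T. Salimans and D. P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. In *Advances in Neural Information Processing Systems*, 2016.

S. Santurkar, D. Tsipras, A. Ilyas, and A. Madry. How does batch normalization help optimization? In *Advances in Neural Information Processing Systems*, 2018.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz. A mean field theory of batch normalization. arXiv:1902.08129, 2019.

## Appendix A. Per-Neuron Scaling

**Notation.** We now use (1) with $b_{\ell,k}^2=\sigma_{\ell,k}^2+\nu$. Here $\sigma_{\ell,k}^2$ is the batch variance of $w_{\ell,k}^\top z_{\ell-1}$, and $\nu>0$ is the usual stabilizing constant. The weights have variance $2/((1+\eta^2)N)$. Let $\rho_L(x)$ be the distance from $x$ to the boundaries of the first $L$ layers, and put

$$
\kappa=1-\frac{(1-\eta)^2}{\pi(1+\eta^2)},\qquad\Lambda=E\left[\frac1{\chi_{n-1}^2/(n-1)+\nu}\right].
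$$

**Theorem 9 [Two rates of refinement]** *For every $s>0$ there is $N_0=N_0(\eta,n,\nu,s)$ such that the following holds for $N\ge N_0$. If $y\in\mathcal B$ and $x$ lies outside the affine hull of $\mathcal B$, then almost surely*

$$
\limsup_{L\to\infty}\frac{\log\rho_L(y)}L\le-\tfrac12\log\Lambda+s,\qquad\liminf_{L\to\infty}\frac{\log\rho_L(x)}L\ge\tfrac12\log\kappa-s .
$$

If $\kappa\Lambda>1$, then at large width $\rho_L(y)/\rho_L(x)$ tends to zero exponentially. As $\nu\downarrow0$, $\Lambda$ increases to $(n-1)/(n-3)$ for $n\ge4$ and to infinity for $n\le3$. This gives the threshold stated in the introduction. When $D\ge n$, almost every $x$ lies outside the affine hull. The first bound reflects the gradient growth studied by Yang et al. (2019), and the contrast comes from the second.

**Proof** Put $\phi=a/\sqrt{\alpha^2+\beta^2}$. After rescaling the features, the weights are standard Gaussian and

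$$
z_{\ell+1}[k]=N^{-1/2}\phi(w_k^\top u_\ell)/b_k,\qquad b_k^2=w_k^\top\Sigma_\ell w_k+\nu,
$$

where $\Sigma_\ell$ is the batch covariance. Constants $C$ now depend only on $\eta,n,\nu$. Unless stated otherwise, expectations concern one layer, given the earlier ones. Put $\Lambda_\ell=E[b_k^{-2}]$.

*The gain of a layer.* For $\ell\ge1$, the trace of $\Sigma_\ell$ is at most $t_\ell=\operatorname{mean}_{\mathcal B}\|z_\ell\|^2$. This is an average of $N$ conditionally independent terms in $[0,2]$, each of mean at most one. The matrix $\Sigma_\ell$ has rank at most $n-1$, and $\Lambda_\ell$ is a symmetric, convex, decreasing function of its eigenvalues. Hence

$$
\Lambda_\ell\ge\Lambda/\max(1,t_\ell),\qquad E\log^+t_\ell\le N^{-1/2}.\tag{15}
$$

Let $J_\ell$ be the Jacobian of $z_\ell$ at $x$. For a column $v$ of $J_\ell$, sign symmetry gives

$$
E\big[\phi'(w_k^\top u_\ell(x))^2(w_k^\top v)^2b_k^{-2}\big]=E\big[(w_k^\top v)^2b_k^{-2}\big]\le\Lambda_\ell\|v\|^2 .
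$$

For the inequality, diagonalize $\Sigma_\ell$. Cross terms vanish, and $b_k^{-2}$ is non-increasing in each squared coordinate of $w_k$. Thus $\|J_\ell\|_F^2/\prod_{j<\ell}\Lambda_j$ is a non-negative supermartingale, and is almost surely bounded.

*The distance to the batch span.* Let $E_\ell$ be the span of $u_\ell(\mathcal B)$, and let $r_\ell=\operatorname{dist}(u_\ell(x),E_\ell)$. By assumption $r_0>0$. Condition also on the restriction of $W_{\ell+1}$ to $E_\ell$. This fixes the $b_k$, $g_{\ell+1}$ and $E_{\ell+1}$, and leaves

$$
z_{\ell+1}(x)[k]=N^{-1/2}\phi(\mu_k+r_\ell G_k)/b_k
$$

with fixed $\mu_k$ and independent standard Gaussians $G_k$. Let $r_\ell^2V_k$ be the conditional variance of this coordinate, so that $V_k\le C/N$. Projecting away $E_{\ell+1}$ removes at most $n-1$ dimensions. The conditional mean of $(r_{\ell+1}/r_\ell)^2$ is therefore at least $\sum_kV_k-C/N$. By the Gaussian Poincaré inequality, the conditional variance of $r_{\ell+1}/r_\ell$ is at most $C/N$.

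For any Gaussian $X$ we have $\operatorname{var}|X|\ge(1-2/\pi)\operatorname{var}X$. Indeed, for an independent copy $X'$,

$$
\big||X|-|X'|\big|=\min(|X-X'|,|X+X'|).
$$

The two arguments are independent, and the second is stochastically smallest when $X$ is centered. It follows that

$$
\tfrac12\big(\operatorname{var}\phi(X)+\operatorname{var}\phi(-X)\big)=\frac{\alpha^2\operatorname{var}X+\beta^2\operatorname{var}|X|}{\alpha^2+\beta^2}\ge\kappa\operatorname{var}X .
$$

Reversing $w_k$ changes the sign of $\mu_k$ and preserves $b_k$. Given only the first $\ell$ layers, the $V_k$ are thus i.i.d. with mean at least $\kappa\Lambda_\ell/N$. For $\ell\ge1$, two applications of Chebyshev's inequality give

$$
P\big[r_{\ell+1}/r_\ell<\sqrt{\kappa\Lambda_\ell}-CN^{-1/4}\big]\le CN^{-1/2}.
$$

For the lower tail, take a unit vector orthogonal to $E_{\ell+1}$. One of its coordinates has modulus at least $N^{-1/2}$. Its inner product with $u_{\ell+1}(x)/r_\ell$ therefore has conditional density at most $CN\max_kb_k$. This shows that every $r_\ell$ is positive, so $x$ lies on no boundary. For $\ell\ge1$ it also gives $P[r_{\ell+1}\le\lambda r_\ell]\le CN^2\lambda$ for all $\lambda>0$.

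Consequently, the negative part of $\log\big(r_{\ell+1}^2/(\kappa\Lambda_\ell r_\ell^2)\big)$ has second moment at most $C\log^2N$ and mean at most $CN^{-1/4}\log N$. By the strong law for martingale differences, for large $N$ and almost surely for all large $L$,

$$
r_L^2\ge e^{-sL/2}\,\kappa^L\prod_{\ell<L}\Lambda_\ell.\tag{16}
$$

*The derivative at the data.* Propagate a unit vector $v_0\perp E_0$ by the layer Jacobians at $y$. If some $u_\ell(y)$ vanishes, then $\rho_L(y)=0$ afterwards and there is nothing to prove. In that case we use independent random slopes, only to keep the process defined.

Since $u_\ell(y)\in E_\ell$, the conditioning above also fixes the slopes at $y$. The same argument therefore applies to $\operatorname{dist}(v_\ell,E_\ell)$, now with $V_k=\phi'(w_k^\top u_\ell(y))^2/(Nb_k^2)$, whose mean is $\Lambda_\ell/N$. Together with (15), it gives $\|v_L\|^2\ge e^{-sL}\Lambda^L$ for all large $L$.

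*Distances to the boundaries.* The region containing a point is the polyhedron cut out by the affine extensions of its pre-activations. Hence

$$
\rho_L(x)=\min_{\ell<L,\,k}\frac{|w_{\ell+1,k}^\top u_\ell(x)|}{\|J_\ell^\top w_{\ell+1,k}\|},\qquad
\rho_{L+1}(y)\le\frac{|w_{L+1,1}^\top u_L(y)|}{|w_{L+1,1}^\top v_L|}.
$$

By Borel–Cantelli, for all large $\ell$ the first fraction is at least $\ell^{-3}r_\ell/\|J_\ell\|_F$. Since $\|u_L(y)\|^2\le2n$, the second is eventually at most $CL^3/\|v_L\|$. The bounds on $J_\ell$ and $v_L$, together with (16), prove both claims. ■
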